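# The Exact Order of the Bias in Nearly Unbiased Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shrinkage operator is called nearly unbiased when it removes the small singular values and leaves the large ones alone. We ask how biased the resulting matrix completion is in the statistical sense. We answer this for every rank and every completable observation pattern, as the noise level $\sigma$ tends to zero. For almost every target matrix, each missing entry has a bias of exact order $\sigma^2$. The observed part also has a bias of order $\sigma^2$, unless every component of the pattern in the completion matroid is a distance-hereditary graph. In that case its bias has exact order $\sigma^4$, or is exponentially small if no observation is redundant. In geometric terms, we classify the coordinate projections of determinantal varieties that are minimal submanifolds. For staircase patterns we also obtain the leading bias in closed form.

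## 1 Introduction

Completed low-rank matrices often serve as input to further statistical work. In recommender systems, predicted ratings are aggregated over users. In panel data, imputed outcomes are averaged to estimate the effect of a policy. Averaging reduces variance but need not reduce bias, so the bias of a completion method deserves separate study.

The standard approach uses the nuclear norm [2], whose shrinkage operator lowers every singular value. Liu *et al.* [1] used instead the matrix γ-norm, a spectral form of Zhang's MC+ penalty [3]. They called a shrinkage operator *nearly unbiased* if it preserves large singular values, and built the non-convex soft imputation (NCSI) algorithm on such an operator. Mazumder *et al.* [4] developed this family of methods further, and Carlsson *et al.* [5] gave conditions under which such a penalty returns the best fit of the true rank. Shapiro *et al.* [6] studied that fit for deterministic patterns. Chen *et al.* [7] and Yan and Wainwright [8] constructed estimators whose bias is asymptotically negligible, for random and for staircase patterns respectively.

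However, these results bound the bias or remove the part caused by the penalty. They do not determine what remains. We ask the following question, which we have not found in the literature: *for which observation patterns is a nearly unbiased completion actually unbiased, and to what order in the noise level?*

We consider the fixed point of NCSI near the true matrix, for a fixed pattern and small Gaussian noise. The answer does not depend on the tuning parameters.

- On every pattern, each missing entry is generically biased at order $\sigma^2$ (Theorem 2).
- On the observed entries, the $\sigma^2$ term vanishes identically if and only if every matroid component of the pattern is distance-hereditary. The $\sigma^4$ term is then nonzero unless the fit interpolates the data (Theorem 3 and Corollary 1).
- On a staircase, the $\sigma^2$ term is an alternating sum over the corners (Theorem 4).

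The link between the bias of least squares and curvature is classical; see Box [9] and Bates and Watts [10]. Through it, the second statement becomes a classification of minimal submanifolds, and the closest earlier work lies in that subject. Bordemann *et al.* [11] and Kozhasov [12] proved that the matrices of a fixed rank form a minimal submanifold, which is the fully observed case. Lee *et al.* [13] and the sequel [14] proved that a real matrix Schubert variety is minimal exactly when it is vexillary. This covers staircase patterns, whose minimality is therefore not new. Those varieties are defined by explicit minors, whereas a general pattern offers no such equations to work with. Our classification covers all patterns in all ranks. Its main tool is a rescaling of rows and columns that needs no defining equations.

Section 2 fixes the notation. Section 3 derives the bias expansion and two tools. Section 4 proves the classification, Section 5 treats examples, and Section 6 concludes.

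## 2 Preliminaries

Let $\mathcal M$ be the manifold of real $n\times m$ matrices of rank $r\ge1$. Its tangent space at $X=LR^\top$ is $T_X=\{L'R^\top+LR'^\top\}$. A *mask* is a set $\Omega$ of positions, which we also read as a bipartite graph on the rows and columns that it meets. The map $P_\Omega$ sets the other entries to zero, and $\mathbb R^\Omega$ is its range.

Put $\rho(\Omega)=\max_X\dim P_\Omega T_X$. This is the rank function of the completion matroid [15, 16]. The mask is *completable* if $\rho(\Omega)=r(n+m-r)$. It *spans* a position $e$ if $\rho(\Omega\cup\{e\})=\rho(\Omega)$. Its *components* are the parts of the finest partition $\Omega=\bigsqcup_t\Omega_t$ with $\rho(\Omega)=\sum_t\rho(\Omega_t)$.

**Definition 1 (Regular matrix).** *A matrix $X\in\mathcal M$ is regular if its $r\times r$ minors are all nonzero and $\dim P_\Omega T_X=\rho(\Omega)$ for every $\Omega$.*

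The regular matrices form an open set of full measure, which is preserved by rescaling rows and columns. All base points below are regular. In particular, any $r$ rows of $L$, or of $R$, are independent.

By the constant rank theorem, $P_\Omega$ maps a small neighborhood of $X$ in $\mathcal M$ onto an analytic submanifold $V_\Omega(X)\subset\mathbb R^\Omega$. Its normal space is
$$N_\Omega=\{\omega\in\mathbb R^\Omega:\ L^\top\omega=0,\ \omega R=0\},\qquad \dim N_\Omega=|\Omega|-\rho(\Omega).$$
The elements of $N_\Omega$ are called *stresses*. A stress vanishes on each row or column in which $\Omega$ has at most $r$ entries. We write $\Pi$ for the orthogonal projector onto $P_\Omega T_X$.

For $z=L'R^\top+LR'^\top$ and $\omega\perp T_X$, set
$$S_\omega(z)=\langle\omega,L'R'^\top\rangle=\langle\omega,zKz\rangle, \tag{1}$$
where $K$ is any matrix with $R^\top KL$ equal to the identity. The curve $(L+tL')(R+tR')^\top$ shows that, for $\omega\in N_\Omega$, the form $2S_\omega$ is the second fundamental form $\mathrm{II}$ of $V_\Omega(X)$ in the direction $\omega$. In particular, it then depends only on $P_\Omega z$. The mean curvature vector $H_\Omega$ is the trace of $\mathrm{II}$.

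If $\Omega$ spans $e$, the entry $X_e$ is a function on $V_\Omega(X)$. Let $\Delta$ be the Laplace–Beltrami operator there. For $e\in\Omega$ we have $\Delta X_e=(H_\Omega)_e$.

**Definition 2 (Stationary mask).** *A position $e$ spanned by $\Omega$ is harmonic if $\Delta X_e=0$ at every regular $X$. The mask is stationary if all its entries are harmonic, that is, if every $V_\Omega(X)$ is a minimal submanifold.*

By a dimension count, $V_\Omega(X)$ is locally the product of the manifolds of its components. Hence a mask is stationary if and only if all its components are.

**Definition 3 (Distance-hereditary mask).** *A mask is distance-hereditary if its graph has no induced cycle of length at least six and no induced domino. A domino is the following pattern, up to permutations of rows and columns:*
$$\begin{pmatrix}*&*&\cdot\\ *&*&*\\ \cdot&*&*\end{pmatrix}.$$

For bipartite graphs this agrees with the usual definition [17].

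A *block* of $\Omega$ is a product set $Q=I\times J\subset\Omega$. It is *large* if $|I|,|J|>r$. Let $L_I$ be $L$ with the rows outside $I$ set to zero, and define $R_J$ likewise. For $|I|,|J|\ge r$, put
$$p_I=\operatorname{diag}(1_I)-L_I(L_I^\top L_I)^{-1}L_I^\top,\qquad q_J=\operatorname{diag}(1_J)-R_J(R_J^\top R_J)^{-1}R_J^\top .$$
Then $\Phi_Q(Z)=p_IZq_J$ is the orthogonal projector onto $N_Q$, which has dimension $(|I|-r)(|J|-r)$. If $|I|=|J|=r+1$, then $N_Q$ is spanned by a rank-one matrix with support exactly $Q$. In (1) we may use the pseudoinverse
$$K_Q=(P_QX)^+=R_J(R_J^\top R_J)^{-1}(L_I^\top L_I)^{-1}L_I^\top. \tag{2}$$
If $\omega$ is supported on $Q$, then $\langle\omega,zK_Qz\rangle$ involves only the entries of $z$ in $Q$.

## 3 Methodology

We observe $P_\Omega Y$, where $Y=M+\sigma Z$ and $Z$ has independent standard normal entries. Let $\mathcal S$ act on singular values by a function that vanishes near zero and equals the identity on $[\gamma,\infty)$. The γ-norm operator of [1] is of this kind, as are hard and SCAD thresholding. The NCSI iteration is
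$$X^{k+1}=\mathcal S\big(X^k+\alpha P_\Omega(Y-X^k)\big),\qquad 0<\alpha<1. \tag{3}$$
In all statements about bias, $\Omega$ is completable, $M$ is regular, and the $r$th singular value of $M$ exceeds $\gamma$. Let $\pi$ be the nearest-point projection onto $V_\Omega(M)$.

**Lemma 1.** *If $P_\Omega(Y-M)$ is small enough, then (3) converges from every starting point near $M$ to the matrix $X\in\mathcal M$ near $M$ with $P_\Omega X=\pi(P_\Omega Y)$.*

*Proof.* Near $M$, the operator $\mathcal S$ is truncation to rank $r$. Its derivative at $M$ is the orthogonal projector $P_T$ onto $T_M$. So the derivative of (3) at $X^k=Y=M$ is $P_T(\mathrm{id}-\alpha P_\Omega)$. This has norm less than one, because $P_\Omega$ is injective on $T_M$. Thus (3) is a contraction of a small ball. For the stated $X$, the matrix $P_\Omega(Y-X)$ is small and orthogonal to $T_X$, so truncation removes it. Hence $X$ is the fixed point. □

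Let $\hat X$ be any function of $P_\Omega Y$, of at most polynomial growth, that equals this limit on a neighborhood of $P_\Omega M$. Its values elsewhere change $\mathbb E\hat X$ only by $O(e^{-c/\sigma^2})$. Part (1) of the next theorem is the classical bias formula [9, 10] in our setting.

**Theorem 1.** *We have $\mathbb E\hat X=M+\sigma^2B_2+\sigma^4B_4+O(\sigma^6)$, with the following properties.*

*(1) $(B_2)_e=\frac12\Delta X_e$ for every position $e$, so $P_\Omega B_2=\frac12H_\Omega$. If $z\in T_M$ is defined by $P_\Omega z=\Pi Z$, then*
$$\langle\omega,B_2\rangle=\mathbb E\,S_\omega(z)\qquad\text{for all }\omega\perp T_M. \tag{4}$$
*Moreover, $B_2$ is a rational function of $(L,R)$, where $M=LR^\top$.*

*(2) If $\Omega$ is stationary, then $\langle B_4,P_\Omega M\rangle=-\frac12\|\mathrm{II}\|^2$. This is negative whenever $N_\Omega\neq0$.*

*Proof.* Locally $\hat X_e=X_e\circ\pi$. Let $\Delta_0$ be the Laplacian of $\mathbb R^\Omega$. Taylor's formula and the Gaussian moments give the expansion, with
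$$(B_2)_e=\tfrac12\Delta_0(X_e\circ\pi),\qquad (B_4)_e=\tfrac18\Delta_0^2(X_e\circ\pi),$$
evaluated at $x=P_\Omega M$. The map $\pi$ is constant along normal directions. For a tangent vector $v$, the curve $\pi(x+tv)$ has velocity $v$ and normal acceleration at $t=0$. Hence $\Delta_0(X_e\circ\pi)=\Delta X_e$ at $x$.

The acceleration of any curve in $\mathcal M$ with velocity $z$ has inner product $2S_\omega(z)$ with $\omega\perp T_M$. Summing over the lifts of the curves above, for $v$ in an orthonormal basis, gives (4). Since $P_\Omega$ is injective on $T_M$, equation (4) and the condition $P_\Omega B_2\perp T_M$ determine $B_2$. This linear system is rational in $(L,R)$.

For (2), let $A_\nu$ be the shape operator in the normal direction $\nu$. On the tangent space $D\pi(x+\nu)=(\mathrm{id}-A_\nu)^{-1}$, and on the normal space it is zero. The manifold is locally a cone, so $A_\nu x=0$. It follows that $\pi=\nabla\psi$, where $\psi=\frac12\|\pi\|^2$ is homogeneous of degree two. By stationarity,
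$$\Delta_0\psi(x+\nu)=\operatorname{tr}(\mathrm{id}-A_\nu)^{-1}=\rho(\Omega)+\operatorname{tr}A_\nu^2+O(\|\nu\|^3)$$
at all base points $x$. Therefore $\Delta_0^2\psi(x)=2\|\mathrm{II}\|^2$. Since $\Delta_0^2\psi$ is homogeneous of degree $-2$, Euler's identity gives
$$\langle B_4,x\rangle=\tfrac18\langle\nabla\Delta_0^2\psi,x\rangle=-\tfrac12\|\mathrm{II}\|^2 .$$
Finally, (1) shows that $S_\omega\ne0$ whenever $\omega\neq0$. □

It remains to decide which positions are harmonic. We use one tool for each direction. In Sections 3.1 and 3.2, and in Lemmas 5–8 and Theorem 3, the mask need not be completable.

### 3.1 Commuting Projectors

Let $\mathcal Q$ be the set of large blocks of $\Omega$ that are maximal under inclusion. Write $I\times J\preceq I'\times J'$ if $I\subset I'$ and $J\supset J'$, and write $Q\lessdot Q'$ for the covering relation in $\mathcal Q$. Consider two conditions.

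- **(C1)** $N_\Omega=\sum_{Q\in\mathcal Q}N_Q$ at every regular point.
- **(C2)** Any two members of $\mathcal Q$ with a common entry are comparable.

We say that large blocks $I\times J$ and $I'\times J'$ *cross* if they share an entry and neither $I\times J'$ nor $I'\times J$ lies in $\Omega$. For maximal blocks, $I\times J'\subset\Omega$ is equivalent to $I\times J\preceq I'\times J'$. Enlarging crossing blocks keeps them crossing. Thus (C2) says exactly that there is no crossing pair.

**Lemma 2.** *Suppose (C1) and (C2) hold. Then*
$$\Pi=P_\Omega-\sum_{Q\in\mathcal Q}\Phi_Q+\sum_{Q\lessdot Q'}\Phi_{Q\cap Q'}, \tag{5}$$
$$\mathbb E\big[(\Pi Z)K(\Pi Z)\big]=\Pi(K^\top)\qquad\text{for all }K\in\mathbb R^{m\times n}, \tag{6}$$
*and $\Omega$ is stationary.*

*Proof.* If $I\subset I'$, then $p_Ip_{I'}=p_{I'}p_I=p_I$, and similarly for columns. So comparable blocks satisfy $\Phi_Q\Phi_{Q'}=\Phi_{Q'}\Phi_Q=\Phi_{Q\cap Q'}$. For disjoint blocks both products vanish. By (C2), all the $\Phi_Q$ commute.

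Take a common eigenvector, and let $\mathcal C$ be the set of $Q$ whose projectors fix it. This set is a chain. If $Q\preceq Q''\preceq Q'$ with $Q,Q'\in\mathcal C$, then $Q\cap Q'\subset Q''$, and so $Q''\in\mathcal C$. A nonempty $\mathcal C$ therefore contains exactly $|\mathcal C|-1$ covering pairs. Hence $\sum\Phi_Q-\sum\Phi_{Q\cap Q'}$ is the projector onto $\sum N_Q$, and (C1) gives (5).

Since $\Pi$ is an orthogonal projector, the left side of (6) equals $\mathbb E[(\Pi Z)KZ]$. For symmetric $p$ and $q$ we have $\mathbb E[pZqKZ]=pK^\top q$. The map $P_\Omega$ is a sum of maps $Z\mapsto pZq$, one for each entry. By (5), $\Pi$ is a linear combination of such maps, and (6) follows.

For $\omega\in N_Q$ we now get
$$\langle H_\Omega,\omega\rangle=2\,\mathbb E\langle\omega,(\Pi Z)K_Q(\Pi Z)\rangle=2\langle\omega,\Pi(K_Q^\top)\rangle=0,$$
because $\Pi\omega=0$. By (C1), $H_\Omega=0$. □

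**Lemma 3.** *A distance-hereditary mask satisfies (C1) and (C2) for every $r$.*

*Proof.* Suppose two blocks cross. Choose a shared entry $(i_0,j_0)$ and missing positions $(i,l)\in I\times J'$ and $(i',l')\in I'\times J$. The rows $i,i_0,i'$ and the columns $l',j_0,l$ then induce a domino. This proves (C2).

For (C1) we use only the absence of induced cycles of length at least six, and argue by induction on $|\Omega|$. Golumbic and Goss [18] proved that a nonempty bipartite graph with this property has an edge $(i,j)$ such that the neighbors of $j$ and the neighbors of $i$ form a block $Q$. Deleting this edge preserves the property. Indeed, a new long induced cycle would have $(i,j)$ as its only chord, and the four cycle neighbors of $i$ and $j$ would form a 4-cycle inside it.

Let $\omega$ be a stress. If $Q$ is not large, then $\omega_{ij}=0$. If $Q$ is large, we can make $\omega_{ij}=0$ by subtracting an element of $N_Q$. In both cases the induction hypothesis applies to what remains. □

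### 3.2 Rescaling Rows and Columns

An ordering of $\Omega$ is *additive* if it lists the entries by strictly increasing values of $\xi_i+\zeta_j$, for some real numbers $\xi_i,\zeta_j$. Its *greedy basis* $E$ consists of the entries that are not spanned by earlier ones. The functions $(X_b)_{b\in E}$ are local coordinates on $V_\Omega(X)$.

**Lemma 4.** *Order $\Omega$ additively. Suppose $e$ is harmonic and is spanned by the entries up to and including $a\in E$. Then $\partial^2X_e/\partial X_a^2=0$ in these coordinates.*

*Proof.* Write $f=X_e$. Multiply each row $i$ by $t^{\xi_i/2}$ and each column $j$ by $t^{\zeta_j/2}$. This preserves regularity and multiplies $f$ by a constant. So $f$ is harmonic on $V_\Omega(X)$ for the metric $\sum_{h\in\Omega}w_h\,dX_h^2$, where $w_{(i,j)}=t^{\xi_i+\zeta_j}$. In our coordinates this metric is
$$g_{bc}=w_b\delta_{bc}+\sum_{h\in\Omega\setminus E}w_h\,\partial_bX_h\,\partial_cX_h .$$

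Fix the point and let $t\to0$, so that each weight is negligible against all earlier ones. For $h\in\Omega\setminus E$, the function $X_h$ depends only on coordinates earlier than $h$. Hence $g_{bc}=w_b(\delta_{bc}+o(1))$. Inverting, and using symmetry, we get
$$g^{bc}=\frac{\delta_{bc}+o(1)}{\max(w_b,w_c)} .$$
With summation over repeated coordinate indices, harmonicity reads
$$0=g^{bc}\partial_b\partial_cf-\sum_{h\in\Omega\setminus E}\big(w_h\,g^{bc}\partial_b\partial_cX_h\big)\big(g^{dk}\partial_dX_h\,\partial_kf\big).$$
The function $f$ depends only on coordinates up to $a$, so the first term is $(\partial_a^2f+o(1))/w_a$. In each summand, the first factor is $o(1)$ and the second is $O(1/w_a)$. Multiplying by $w_a$ and taking the limit proves the claim. □

## 4 Bias Analysis of the NCSI Estimator

We begin with the missing entries.

**Theorem 2.** *No position outside $\Omega$ is harmonic. Consequently, for every completable mask and almost every $M$, each missing entry of $\hat X$ has a bias of exact order $\sigma^2$.*

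*Proof.* Suppose $e=(i,l)\notin\Omega$ is harmonic. List the rows with $i$ first. Let $k$ be the first row such that the entries of $\Omega$ in the rows up to $k$ span $e$. No nonzero stress is supported in one row, so $k\ne i$. Let $\Omega'$ consist of the entries in the rows before $k$. Choose a set $C$ of entries in row $k$ that extends a basis of $\Omega'$ to a basis of the entries in the rows up to $k$.

Given $a\in C$, order $\Omega$ row by row. Within rows, put the columns of $C$ first, with the column of $a$ last among them. This order is additive. By Lemma 4, $X_e$ is affine in $X_a$ when the entries in $\Omega'$ and $C\setminus\{a\}$ are fixed. As this holds for every $a$, the function $X_e$ is locally a polynomial in $(X_a)_{a\in C}$ when the entries in $\Omega'$ are fixed.

Rescaling row $k$ multiplies these variables by a common factor, and changes neither $X_e$ nor the entries in $\Omega'$. The polynomial is thus homogeneous of degree zero, and hence constant. So $\Omega'$ spans $e$, contrary to the choice of $k$.

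By Theorem 1, $(B_2)_e$ is therefore a nonzero rational function, and it vanishes only on a null set. □

For the observed entries we show that stationarity forces (C1) and (C2). We write $\Omega-i$ for the mask with row $i$ deleted, and similarly for columns.

**Lemma 5.** *Deleting a row or a column from a stationary mask leaves a stationary mask.*

*Proof.* Let $\Omega'=\Omega-i$ and $\omega\in N_{\Omega'}$. Give row $i$ weight $t>0$ and all other rows weight one. By rescaling, $S_\omega$ has trace zero on $P_\Omega T_X$ for each of these metrics.

Let $W$ be the subspace of $P_\Omega T_X$ supported in row $i$. Its orthogonal complement $W'$ does not depend on $t$, and $P_{\Omega'}$ maps $W'$ isomorphically onto $P_{\Omega'}T_X$. The form $S_\omega$ factors through $P_{\Omega'}$, so it vanishes on $W$. Its trace on $W'$ is therefore zero. Letting $t\to0$ gives $\langle H_{\Omega'},\omega\rangle=0$. □

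**Lemma 6.** *A stationary mask satisfies (C1).*

*Proof.* We use induction on $|\Omega|$. The claim is clear if $\Omega$ is a block. Otherwise, choose $(i,l)\notin\Omega$ such that row $i$ and column $l$ both meet $\Omega$. Put $\Omega_0=\Omega-i-l$ and $\Omega_1=\Omega\setminus\Omega_0$. Let $F$ be the submanifold of $V_\Omega(X)$ on which the entries in $\Omega_0$ agree with those of $X$. We first show that $F$ is flat.

Every ordering of $\Omega_1$ is the final segment of an additive ordering of $\Omega$. To see this, take $\xi_i=\zeta_l$ very large. Since $(i,l)\notin\Omega$, each entry of $\Omega_1$ then has its own free parameter $\zeta_j$ or $\xi_k$.

Let $C\subset\Omega_1$ be any set of coordinates on $F$. We may put $C$ first in $\Omega_1$, with any chosen element last in $C$. By Lemma 4, each $f=X_e$ with $e\in\Omega_1$ is affine on $F$ in each coordinate separately.

Suppose a mixed derivative $f_{ab}$ is not identically zero. Then $f_af_bf_{ab}\neq0$ at some point. There we may replace $b$ by $e$ to obtain another set of coordinates. In the new coordinates, implicit differentiation gives
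$$\frac{\partial^2X_b}{\partial X_a^2}=\frac{2f_af_{ab}}{f_b^2}\ne0 .$$
This contradicts the previous paragraph. Hence $F$ is an open piece of an affine space, with direction space
$$W=\{z\in P_\Omega T_X:\ P_{\Omega_0}z=0\}.$$

Rescaling row $i$ by a factor near one maps $F$ locally into itself, so it preserves $W$. Thus $W=W_i\oplus W_l$, where $W_i$ and $W_l$ are the subspaces supported in row $i$ and in column $l$. Comparing dimensions gives
$$\rho(\Omega)+\rho(\Omega_0)=\rho(\Omega-i)+\rho(\Omega-l).$$
The cardinalities of the four masks satisfy the same identity, and hence so do the dimensions of their stress spaces. Since $N_{\Omega-i}\cap N_{\Omega-l}=N_{\Omega_0}$, we conclude that $N_\Omega=N_{\Omega-i}+N_{\Omega-l}$. Lemma 5 and the induction hypothesis finish the proof. □

**Lemma 7.** *A stationary mask satisfies (C2).*

*Proof.* Take a stationary mask with a crossing pair and with as few entries as possible. We ignore empty rows and columns. By Lemma 5, the union of any crossing pair meets all rows and all columns.

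Let $I_0$ and $J_0$ be the sets of full rows and full columns. A row or column shared by a crossing pair is full, so both sets are nonempty. Every member of $\mathcal Q$ contains $I_0\times J_0$. Hence any two incomparable members cross.

Let $Q=I\times J$ and $Q'=I'\times J'$ be incomparable members. Then $I\cap I'=I_0$ and $I\cup I'$ is the set of all rows, and likewise for columns. So $Q$ determines $Q'$.

We claim that $|I|=r+1$. Suppose $|I|>r+1$, and choose a missing position $(i,l)\in I\times J'$. If $I\setminus I_0$ has a row other than $i$, remove that row from $I$. Otherwise $|I_0|\ge r+1$, and both $I$ and $I'$ contain $I_0$ properly, so we remove one row of $I_0$ from both. In either case we obtain a crossing pair that misses a row, which is impossible.

By symmetry, both blocks have size $(r+1)\times(r+1)$. Any other member of $\mathcal Q$ comparable with $Q$ would have a shorter side and would not be large. Therefore $\mathcal Q=\{Q,Q'\}$.

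By Lemma 6, $N_\Omega$ is spanned by $\omega=uv^\top$ and $\omega'=u'v'^\top$. Here $u,v,u',v'$ are unit vectors with supports exactly $I,J,I',J'$. Put $\kappa=\langle\omega,\omega'\rangle\in(-1,1)$ and $K=K_Q$. By (2), $Ku=0$ and $v^\top K=0$.

Extend $S_\omega(z)=u^\top zKzv$ to all of $\mathbb R^\Omega$. Its trace there is $u^\top K^\top v=0$. Subtracting its values on the orthonormal basis $\omega$, $(\omega'-\kappa\omega)/\sqrt{1-\kappa^2}$ of $N_\Omega$ gives
$$\langle H_\Omega,\omega\rangle=-\frac{2\,(u^\top u')(v^\top v')\,(v'^\top Ku')}{1-\kappa^2}. \tag{7}$$

We now choose a regular point at which (7) is nonzero. If a row $i_0\in I_0$ is multiplied by a factor tending to zero, both $u$ and $u'$ tend to the $i_0$th coordinate vector, up to sign. So we can arrange $u^\top u'\ne0$, and similarly $v^\top v'\neq0$. Next, $v'^\top Ku'=y^\top x$, where
$$x=(L_I^\top L_I)^{-1}L_I^\top u',\qquad y=(R_J^\top R_J)^{-1}R_J^\top v'.$$
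The vector $L_I^\top u'$ is a nontrivial combination of $|I_0|\le r$ rows of $L$, so $x\ne0$. Likewise $y\neq0$. Replacing $L$ by $LG$, with $G$ invertible, preserves regularity and the vectors $u,v,u',v',y$. It changes $x$ to $G^{-1}x$. A suitable $G$ gives $y^\top x\ne0$, which contradicts stationarity. □

The next proof rests on a tree of maximal blocks. Apollonio *et al.* [19] described bipartite distance-hereditary graphs by such trees. Here the tree is forced by a dimension count.

**Lemma 8.** *A mask with a single component that satisfies (C1) and (C2) is distance-hereditary.*

*Proof.* We may assume $|\Omega|>1$. By (C1) and the absence of a splitting into components, the members of $\mathcal Q$ cover $\Omega$ and are connected through shared entries. By (C2), the Hasse diagram $\Gamma$ of $\mathcal Q$ is connected.

For a row or column $v$ meeting $\Omega$, let $\Gamma_v$ be the subgraph induced by the blocks that meet $v$. Suppose $v$ is a row, and $Q_1,Q_2\lessdot I\times J$ in $\Gamma_v$. Both $Q_1$ and $Q_2$ contain $\{v\}\times J$, so they are comparable, and hence equal. Thus each node of $\Gamma_v$ has at most one lower neighbor, and $\Gamma_v$ is a forest. The same holds for columns with the order reversed. Writing $\chi$ for the number of nodes minus the number of edges, we have
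$$\chi(\Gamma_v)\ge1,\qquad \chi(\Gamma)\le1. \tag{8}$$

For a function $\varphi$ of a block $I\times J$, put
$$\textstyle\sum^\pm\varphi=\sum_{Q\in\mathcal Q}\varphi(Q)-\sum_{Q\lessdot Q'}\varphi(Q\cap Q').$$
The blocks containing a given entry form a chain with no gaps, as in Lemma 2. Hence $|\Omega|=\sum^\pm|I||J|$. Taking the trace of (5) now gives
$$\rho(\Omega)=\textstyle\sum^\pm\big(r|I|+r|J|-r^2\big)=r\sum_v\chi(\Gamma_v)-r^2\chi(\Gamma).$$
On the other hand, $\rho(\Omega)\le rs-r^2$, where $s$ is the total number of rows and columns meeting $\Omega$. So equality holds throughout (8). That is, $\Gamma$ and all the $\Gamma_v$ are trees.

It follows that for each row $i$ there is a node $Q_i$ with $\Gamma_i=\{Q:Q\succeq Q_i\}$. For each column $j$ there is a node $Q^j$ with $\Gamma_j=\{Q:Q\preceq Q^j\}$. We have thus placed the rows and columns at nodes of an oriented tree, so that $(i,j)\in\Omega$ exactly when a directed path, possibly of length zero, leads from the node of $i$ to the node of $j$. Every induced subgraph inherits such a representation.

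Suppose a domino or a cycle of length at least six had such a representation, and take one with the smallest tree. These graphs are not complete bipartite, so the tree has an edge. They also have minimum degree two, and no two of their vertices have the same neighbors.

Take a leaf of the tree. By symmetry, assume its edge points away from it. Rows placed at this leaf have the same neighbors, so there is at most one. A column placed there would then have degree at most one, so there is none. We can move the row, if there is one, to the adjacent node and delete the leaf. This gives a smaller representation of the same graph, a contradiction. □

**Theorem 3.** *For every rank $r$, a mask is stationary if and only if each of its components is distance-hereditary.*

*Proof.* Stationarity can be checked on components. Lemmas 2 and 3 give sufficiency, and Lemmas 6, 7 and 8 give necessity. □

**Corollary 1.** *Let $\Omega$ be completable, and let $\beta=P_\Omega(\mathbb E\hat X-M)$. Exactly one of the following holds as $\sigma\to0$.*

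*(1) Some component is not distance-hereditary. Then $\|\beta\|_F\asymp\sigma^2$ for almost every $M$.*

*(2) All components are distance-hereditary and $|\Omega|>r(n+m-r)$. Then $\|\beta\|_F\asymp\sigma^4$ and $\langle\beta,M\rangle<0$ for every regular $M$.*

*(3) $|\Omega|=r(n+m-r)$. Then $\|\beta\|_F=O(e^{-c/\sigma^2})$ for some $c>0$.*

*Proof.* Cases (1) and (2) follow from Theorems 1 and 3. In case (3) the components are single entries and $V_\Omega(M)$ is open in $\mathbb R^\Omega$, so $\pi$ is locally the identity. □

## 5 Examples

### 5.1 Staircase Masks

Staircases arise from dropout in longitudinal studies and from staggered adoption in panels [8]. They have the form $\Omega=\bigcup_{t=1}^kI_t\times J_t$, where
$$I_1\subsetneq\dots\subsetneq I_k=\{1,\dots,n\},\qquad \{1,\dots,m\}=J_1\supsetneq\dots\supsetneq J_k,\qquad |I_1|,|J_k|\ge r.$$
They are completable. They are also distance-hereditary, since the row supports are nested. For a block $Q=I\times J$, with $K_Q=(P_QM)^+$, define
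$$D(Q)=MK_QK_Q^\top K_QM=L(L_I^\top L_I)^{-1}(R_J^\top R_J)^{-1}R^\top .$$

**Theorem 4.** *On a staircase, $P_\Omega B_2=0$, and for $(i,l)\notin\Omega$,*
$$(B_2)_{il}=\sum_{t:\ i\notin I_t,\ l\notin J_{t+1}}D(I_t\times J_{t+1})_{il}\ -\sum_{t:\ i\notin I_t,\ l\notin J_t}D(I_t\times J_t)_{il}. \tag{9}$$
*If $r=1$, then $(B_2)_{il}/M_{il}>0$, so every missing entry is biased away from zero.*

*Proof.* Lemmas 2 and 3 give $P_\Omega B_2=0$. Put
$$g_t=1_{\{i\notin I_t\}}(L_{I_t}^\top L_{I_t})^{-1},\qquad h_t=1_{\{l\notin J_t\}}(R_{J_t}^\top R_{J_t})^{-1}.$$
Then $g_k=h_1=0$, while the indicators in $g_1$ and $h_k$ equal one. With coordinate vectors $\mathbf e_i$ and $\mathbf e_l$, let
$$u=\mathbf e_i-L_{I_1}g_1L^\top\mathbf e_i,\qquad v=\mathbf e_l-R_{J_k}h_kR^\top\mathbf e_l .$$
The matrix $uv^\top$ is orthogonal to $T_M$, is supported on $\Omega\cup\{(i,l)\}$, and equals one at $(i,l)$.

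Take $K=K_{I_1\times J_k}$, so that $K^\top=L_{I_1}g_1h_kR_{J_k}^\top$. The product $zKz$ involves only observed entries of $z$. By (4) and (6), $(B_2)_{il}=u^\top\Pi(K^\top)v$. Direct substitution gives
$$u^\top p_{I_t}L_{I_1}g_1=-\mathbf e_i^\top L(g_1-g_t),\qquad h_kR_{J_k}^\top q_{J_t}v=-(h_k-h_t)R^\top\mathbf e_l .$$
In (5) we may include the blocks with a side of length $r$, since their projectors vanish. We obtain $(B_2)_{il}=(L\Theta R^\top)_{il}$, where
$$\begin{aligned}\Theta&=g_1h_k-\sum_{t=1}^k(g_1-g_t)(h_k-h_t)+\sum_{t=1}^{k-1}(g_1-g_t)(h_k-h_{t+1})\\&=\sum_{t=1}^{k-1}g_th_{t+1}-\sum_{t=1}^kg_th_t .\end{aligned}$$
This is (9).

For $r=1$ we have $D(Q)_{il}/M_{il}=\|P_QM\|_F^{-2}$. After dividing (9) by $M_{il}$, each term of the second sum is strictly smaller than the term of the first sum with the same $t$. The first sum is nonempty, since it includes the largest $t$ with $i\notin I_t$. □

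### 5.2 Block Designs

Suppose at least $r$ rows are fully observed, and the other rows are divided into groups, each observed on its own disjoint set of at least $r$ columns. Any two row supports are then nested or disjoint, so the mask is distance-hereditary. With two or more groups it is not a staircase, yet its observed entries have bias $O(\sigma^4)$.

In contrast, suppose the mask consists of two diagonal blocks that overlap in at least $r$ rows and $r$ columns, each block also having rows and columns of its own. The blocks cross, so the observed entries are generically biased at order $\sigma^2$.

### 5.3 Random Masks

The first synthetic experiment of [1] has $n=m=10^4$, $r=10$ and sampling ratio $0.012$. The probability that such a mask contains a large block is at most
$$\binom{10^4}{11}^2(0.012)^{121}<10^{-140}.$$
Since $|\Omega|>r(n+m-r)$, there are nonzero stresses, so (C1) fails outside this event. When such a mask is completable, both its observed part and each missing entry are generically biased at order $\sigma^2$.

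## 6 Conclusion

We have determined the order of the bias that remains when a nearly unbiased shrinkage operator is used for matrix completion. No observation pattern removes the $\sigma^2$ term from a missing entry. The patterns that remove it from the observed entries are exactly those whose matroid components are distance-hereditary. These results concern the fixed point near the true matrix, with fixed dimensions and small noise. They do not address convergence from a cold start, or the bias when the noise is comparable to the signal.

## References

1. Liu, D., Zhou, T., Qian, H., Xu, C., Zhang, Z.: A nearly unbiased matrix completion approach. ECML PKDD. (2013)
2. Candès, E. J., Recht, B.: Exact matrix completion via convex optimization. Foundations of Computational Mathematics, vol. 9. (2009)
3. Zhang, C. H.: Nearly unbiased variable selection under minimax concave penalty. The Annals of Statistics, vol. 38. (2010)
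4. Mazumder, R., Saldana, D. F., Weng, H.: Matrix completion with nonconvex regularization: spectral operators and scalable algorithms. arXiv:1801.08227.
5. Carlsson, M., Gerosa, D., Olsson, C.: An unbiased approach to low rank recovery. arXiv:1909.13363.
6. Shapiro, A., Xie, Y., Zhang, R.: Matrix completion with deterministic pattern: a geometric perspective. arXiv:1802.00047.
7. Chen, Y., Fan, J., Ma, C., Yan, Y.: Inference and uncertainty quantification for noisy matrix completion. arXiv:1906.04159.
8. Yan, Y., Wainwright, M. J.: Entrywise inference for missing panel data: a simple and instance-optimal approach. arXiv:2401.13665.
9. Box, M. J.: Bias in nonlinear estimation. Journal of the Royal Statistical Society B, vol. 33. (1971)
10. Bates, D. M., Watts, D. G.: Relative curvature measures of nonlinearity. Journal of the Royal Statistical Society B, vol. 42. (1980)
11. Bordemann, M., Choe, J., Hoppe, J.: The minimality of determinantal varieties. arXiv:2003.00233.
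12. Kozhasov, K.: On minimality of determinantal varieties. arXiv:2003.01049.
13. Lee, J., Park, S., Yeon, E.: On stationary real matrix Schubert varieties. arXiv:2512.03480.
14. Vexillary partial permutations and minimality of matrix Schubert varieties. arXiv:2612.42586.
15. Singer, A., Cucuringu, M.: Uniqueness of low-rank matrix completion by rigidity theory. SIAM Journal on Matrix Analysis and Applications, vol. 31. (2010)
16. Király, F. J., Theran, L., Tomioka, R.: The algebraic combinatorial approach for low-rank matrix completion. Journal of Machine Learning Research, vol. 16. (2015)
17. Bandelt, H.-J., Mulder, H. M.: Distance-hereditary graphs. Journal of Combinatorial Theory B, vol. 41. (1986)
18. Golumbic, M. C., Goss, C. F.: Perfect elimination and chordal bipartite graphs. Journal of Graph Theory, vol. 2. (1978)
19. Apollonio, N., Caramia, M., Franciosa, P. G.: On the Galois lattice of bipartite distance hereditary graphs. Discrete Applied Mathematics, vol. 190–191. (2015)
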